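\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\ctd}{\mathit{ctd}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Sol}{\operatorname{Sol}}

\title{The Phase Transition of Controlled Random QBFs\\ with Long Clauses, to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the phase transition in the controlled model of random 2QBFs of Amendola, Ricca and Truszczynski, and in its $t$-component version, for every fixed $t$ and every sufficiently large clause length $k$. The original bounds for this model differ by a factor of two. Writing $d=k-1$, we show that both ends of the transition region lie at
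\[
2^d\ln 2\,\Bigl(1-\frac{c}{t\,d^2}+O_t\Bigl(\frac{\ln d}{d^3}\Bigr)\Bigr),
\qquad c=\frac{\pi^2}{24\ln^2 2}-\frac14=0.6059\ldots,
\]
measured as the ratio of universal to existential variables. It follows that, for large $k$, the transition moves when components are added. This corrects an earlier claim that its location does not depend on $t$.
\end{abstract}

\section{Introduction}

Random instances are a standard way to test solvers, and the hardest of them are usually found near a phase transition. To use a random model well, one therefore needs to know where its transition lies. For random $d$-CNF formulas this is now well understood. The transition occurs at $2^d\ln2-O(d)$ clauses per variable \cite{AP}, and its exact position for large $d$ was found by Ding, Sly and Sun \cite{DSS}. Carenini \cite{Car} recently proved that a limiting threshold exists for every $d\ge3$; see also \cite{Pan,AV} for its value.

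Much less is known for quantified boolean formulas (QBFs). Chen and Interian \cite{CI} introduced a random model of $\forall\exists$ formulas. Amendola, Ricca and Truszczynski \cite{ART} proposed its \emph{controlled} variant, in which every universal literal occurs in exactly one clause, as well as \emph{multi-component} versions, whose matrix is a disjunction of $t$ independent formulas. In a controlled formula with clauses of length $k=d+1$, each universal variable selects one of two random $d$-clauses. The QBF is true when every selection is satisfiable. Comparing with a single selection and with the set of all clauses, they placed the transition between one half of the $d$-SAT threshold and that threshold itself.

The closest further result that we know comes from the study of Achlioptas processes. Dani, D\'{\i}az, Hayes and Moore \cite{DDHM} showed that choosing one clause from each of a sequence of random pairs can lower the $d$-SAT threshold by a factor of $1+1/(4d^2)$. Their rule prefers clauses that lie inside a fixed set of variables, and it gives an upper bound for the controlled model. It leaves the factor of two essentially intact.

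In this paper we determine the first two terms of the threshold for large $k$. The leading term is $2^d\ln2$, and the relative correction is $c/d^2$ with $c=0.6059\ldots$. Thus the universal player can do better than the constant $1/4$ of \cite{DDHM}. A simple online rule attains $c$, and no selection, even one made with knowledge of the whole formula, attains a larger constant. With a fixed number $t$ of components the correction becomes $c/(td^2)$. We do not obtain new bounds for small $k$, and we do not prove that the two ends of the transition region coincide.

The upper bound counts locally maximal solutions, as in \cite{DB,KKKS}. The lower bound is the main work, because it must hold for exponentially many selections at once. We use balanced weights in the spirit of \cite{AP}, modified at variables of low degree, and turn a second moment estimate into a statement about all selections. This step uses the pinning lemma \cite{Mon,RT}, which was combined with cavity arguments in \cite{CP}, and a refinement argument reminiscent of weak regularity \cite{FK}. It also uses many replicas to strengthen a probability bound, an idea familiar from spin glasses \cite{Sub}. The outcome is an assignment that violates few clauses, and a separate argument removes the violations. For a single random formula, such a passage was obtained by comparing short and long clauses \cite{Car,OAI,Pan}. We also shorten clauses, but need a different argument that survives a union bound over selections. Apart from textbook inequalities and one fact on balls and bins, all the tools are proved below.

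\section{Preliminaries}

\subsection{The controlled and multi-component models}

Let $|X|=A$ and $|Y|=n$. A \emph{controlled} $k$-CNF formula has the form
\[
\bigwedge_{i=1}^A (x_i\vee C_i^0)\wedge(\neg x_i\vee C_i^1),
\]
where the $C_i^b$ are independent, uniformly random clauses on $d=k-1$ distinct variables of $Y$. We call these $2A$ clauses the \emph{pool}. An assignment $x\in\{0,1\}^A$ leaves the \emph{selection} $F_x=\bigwedge_i C_i^{x_i}$.

The model $t$-$Q^\ctd(k,A,n)$ consists of the QBFs $\forall X\exists Y\,(F^1\vee\dots\vee F^t)$, where $F^1,\dots,F^t$ are independent controlled formulas. Such a QBF is true if and only if for every $x$ at least one of $F^1_x,\dots,F^t_x$ is satisfiable. The case $t=1$ is the controlled model.

Let $q_t(k,A,n)$ be the probability that the QBF is true. It is nonincreasing in $A$. We define $\mu_l(k,t)$ as the supremum of the $\rho$ with $q_t(k,\lfloor\rho n\rfloor,n)\to1$, and $\mu_u(k,t)$ as the infimum of the $\rho$ with $q_t(k,\lfloor\rho n\rfloor,n)\to0$. With $\rho_l(d)$ and $\rho_u(d)$ denoting the analogous quantities for random $d$-CNF formulas, the known bounds are as follows.

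\begin{thm}[{\cite[Theorem 3.1]{ART}}]
For $k\ge2$, $\mu_l(k,1)\ge\rho_l(k-1)/2$ and $\mu_u(k,1)\le\rho_u(k-1)$.
\end{thm}

\subsection{Notation}

Throughout, $t$ is fixed, $d$ is a sufficiently large constant, and
\[
A=\lfloor\alpha2^dn\rfloor,\qquad \tfrac12\le\alpha\le\ln2,\qquad \Delta=d^22^d,\qquad \delta=16^{-d}.
\]
Constants in $O(\cdot)$ depend at most on $t$. The notation $o(\cdot)$ and the term \emph{whp} (with probability tending to $1$) refer to $n\to\infty$. We identify $Y$ with $\{1,\dots,n\}$ and assignments to $Y$ with vectors $\sigma\in\{\pm1\}^n$. The function
\[
g(\lambda)=-\ln\bigl(1-\tfrac12e^{-\lambda}\bigr),\qquad\lambda\ge0,
\]
is convex, decreasing and $1$-Lipschitz. It satisfies $g(0)=\ln2$, $g(\lambda)\le e^{-\lambda}$, and
\[
c_0:=\int_0^\infty g=\sum_{j\ge1}\frac1{j^22^j}=\frac{\pi^2}{12}-\frac{\ln^22}2 .
\]
We put $c=c_0/(2\ln^22)$.

\section{New bounds on the phase transition}

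We now state the main result.

\begin{thm}\label{main}
For every integer $t\ge1$ there are constants $k_t$ and $K_t$ such that, for all $k\ge k_t$ and $d=k-1$,
\[
2^d\ln2\,\Bigl(1-\frac{c}{td^2}-\frac{K_t\ln d}{d^3}\Bigr)\le\mu_l(k,t)\le\mu_u(k,t)\le2^d\ln2\,\Bigl(1-\frac{c}{td^2}\Bigr).
\]
\end{thm}

\begin{corollary}
For fixed $t'>t\ge1$ and all sufficiently large $k$, $\mu_u(k,t)<\mu_l(k,t')$.
\end{corollary}

The corollary contradicts Theorem 3.4 in the arXiv version of \cite{ART}, according to which $q_t\to0$ at all ratios above $\mu_u(k,1)$. The proof given there uses the identity $q_t=1-(1-q_1)^t$. Only the inequality $\ge$ is valid, since the satisfiable component may depend on $x$.

\subsection{The upper bound}

Let $\alpha=\ln2-c_0/(2td^2\ln2)$. For each $i$, the $t$ clauses $C_i^b$ from the different components form \emph{side} $b$ of $x_i$. Select the side whose smallest variable is larger, taking side $0$ in case of a tie. We show that whp every component is then unsatisfiable.

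In a fixed component, the selected clauses are independent and identically distributed, and their signs are uniform. A clause that contains $v$ is selected only if the other side contains a variable not exceeding $v$. So a selected clause contains $v$ with probability
\[
p_v\le2\cdot\frac dn\cdot\frac{tdv}n .
\]
A satisfiable formula has a solution with an inclusion-maximal set of true variables. In such a solution, every false variable $v$ has a clause whose only true literal is on $v$.

Fix $\sigma$ and condition on $\sigma$ being a solution. Each clause then independently has its only true literal on $v$ with probability $p_v/(2^d-1)$, and these events are disjoint for different $v$. When balls are thrown independently into bins, the probability that several given bins are all occupied is at most the product of the individual probabilities \cite{DR}. Summing over $\sigma$, the probability of satisfiability is at most
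\[
(1-2^{-d})^A\prod_{v=1}^n\Bigl(2-\Bigl(1-\frac{p_v}{2^d-1}\Bigr)^A\Bigr).
\]
Put $\alpha'=\alpha/(1-2^{-d})$. The logarithm of this bound, divided by $n$, is at most
\[
\ln2-\alpha-\int_0^1g(2t\alpha'd^2s)\,ds+o(1)
\le\frac{c_0}{2td^2\ln2}-\frac{c_0-e^{-d^2}}{2t\alpha'd^2}+o(1).
\]
For large $d$, the difference $\ln2-\alpha'$ is positive and of order $d^{-2}$, so the right side is negative. A union bound over the $t$ components proves the upper bound in Theorem~\ref{main}.

\subsection{The lower bound}

From now on, each clause of the pool has $d$ \emph{slots}. Each slot $s$ receives an independent uniform variable $y(s)$ and an independent uniform sign. With probability bounded away from zero no clause repeats a variable, and conditioning on this event gives the original model. Hence statements that hold whp transfer to that model. The \emph{degree} of a variable is the number of slots of the pool that it occupies. The following routine lemma is proved in the Appendix.

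\begin{lemma}\label{pool}
Whp the pool has the following properties.
\begin{enumerate}
\item[(a)] Even after $n$ independent random $3$-clauses are added, for every $V\subseteq Y$ with $|V|\le8^{-d}n$ at most $|V|$ clauses have three or more slots in $V$.
\item[(b)] If $3\le j\le d$ and $|V|\le d^{-100}n$, at most $(3/j+2^dd^{-10j})|V|$ clauses have $j$ or more slots in $V$.
\item[(c)] The variables of degree above $\Delta$ occupy at most $\delta n$ slots.
\item[(d)] If $|V|=un$, at most $2Ae^{-du}+d2^{d/2}n$ clauses avoid $V$, and for at least $A(1-e^{-du})^2-d2^{d/2}n$ indices $i$ both $C_i^0$ and $C_i^1$ meet $V$.
\end{enumerate}
\end{lemma}

We first single out the variables that a selection $F$ uses rarely. Let $T=T(F)$ be a largest set, with ties broken by a fixed rule, such that $|T|\le d^{-1/4}n$ and $T$ meets at most $10(\ln d)2^d|T|$ clauses of $F$. For $\theta=|T|/n$, property (d) gives
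\[
\tfrac12(1-e^{-d\theta})^2\le10\,\theta\ln d+2d2^{-d/2}.
\]
The right side tends to $0$ as $d$ grows. Hence so does $d\theta$, and the inequality then yields
\begin{equation}\label{small}
|T|=O(n\ln d/d^2).
\end{equation}
By maximality of $T$, whenever $V\cap T=\emptyset$ and $|V|\le2d^{-1/2}n$,
\begin{equation}\label{expand}
\text{at least $10(\ln d)2^d|V|$ clauses of $F$ meet $V$ and avoid $T$.}
\end{equation}

For a literal $\ell$ over $T$, let $D_\ell$ be the number of clauses of $F$ that contain $\ell$ and have exactly one slot in $T$. Define
\[
\lambda_\ell=2^{1-d}D_\ell,\qquad\Gamma(F)=\frac1{2n}\sum_{\ell\text{ over }T}g(\lambda_\ell).
\]
The quantity $\Gamma(F)$ will measure what the universal player gains from $T$. The next lemma shows that the components have to share a limited total gain.

\begin{lemma}\label{load}
Whp, for every $x$,
\[
\sum_{j=1}^t\Gamma(F_x^j)\le\frac{c_0}{2\alpha d^2}\Bigl(1+O\Bigl(\frac{\ln d}d\Bigr)\Bigr).
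\]
\end{lemma}

\begin{proof}
Fix sets $T_1,\dots,T_t$ satisfying \eqref{small} and sets $\cL_j$ of literals over $T_j$. Let $s=\sum_j|\cL_j|/(2n)$. Call a side \emph{marked} if, for some $j$, its $j$th clause has exactly one slot in $T_j$ and the literal in that slot belongs to $\cL_j$. This has probability
\[
1-\prod_j\Bigl(1-d\,\frac{|\cL_j|}{2n}\Bigl(1-\frac{|T_j|}n\Bigr)^{d-1}\Bigr)\ge ds\,(1-O(\ln d/d)).
\]
There are at most $8^{tn}$ choices of the sets. By Hoeffding's inequality, whp for all choices at least $Ad^2s^2(1-O(\ln d/d))-d2^{d/2}n$ universal variables have both sides marked.

Now take $T_j=T(F_x^j)$. Each variable with both sides marked contributes to one of the numbers $D_\ell$ with $\ell\in\cL_j$, whichever side $x$ selects. Therefore, for all choices of the $\cL_j$,
\[
\frac1{2n}\sum_j\sum_{\ell\in\cL_j}\lambda_\ell\ge as^2-2d2^{-d/2},\qquad a=\alpha d^2(1-O(\ln d/d)),
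\]
where $\lambda_\ell$ refers to the $j$th component. For $u\ge0$, choose $\cL_j=\{\ell:\lambda_\ell<u\}$. Then
\[
\frac1{2n}\sum_j\sum_\ell(u-\lambda_\ell)_+\le us-as^2+2d2^{-d/2}\le\frac{u^2}{4a}+2d2^{-d/2}.
\]
Integrate this against $g''(u)\,du$ over $u\ge0$. Since $\int(u-\lambda)_+g''(u)\,du=g(\lambda)$, $\int g''=1$ and $\int u^2g''(u)\,du=2c_0$, the lemma follows.
\end{proof}

It remains to show that whp every selection $F$ with
\begin{equation}\label{cond}
\alpha+\Gamma(F)\le\ln2-d^{-3}
\end{equation}
is satisfiable. For $W\subseteq Y$, let $F\setminus W$ be obtained from $F$ by deleting the clauses with three or more slots in $W$, and deleting the slots in $W$ from the remaining clauses. We prove the following two propositions in Sections \ref{sec:near} and \ref{sec:exact}.

\begin{prop}\label{near}
For every $\eps>0$, whp the following holds. If a selection $F$ satisfies \eqref{cond}, $|W|\le2\delta n$, and $W$ contains all variables of degree above $\Delta$, then some assignment violates at most $\eps n$ clauses of $F\setminus W$.
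\end{prop}

\begin{prop}\label{exact}
There is $\eps=\eps(d)>0$ such that whp the following holds. For every unsatisfiable selection $F$ there is a set $W_0$ with $|W_0|\le\delta n$ such that, whenever $W\supseteq W_0$ and $|W|\le2\delta n$, every assignment violates more than $\eps n$ clauses of $F\setminus W$.
\end{prop}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Take $\eps$ from Proposition~\ref{exact}. If an unsatisfiable selection satisfied \eqref{cond}, we could let $W$ consist of $W_0$ and the variables of degree above $\Delta$. By Lemma~\ref{pool}(c), this would contradict Proposition~\ref{near}. So whp, in every component, all selections that satisfy \eqref{cond} are satisfiable.

Let $\alpha=\ln2\,(1-c/(td^2)-K_t\ln d/d^3)$. By Lemma~\ref{load}, whp for every $x$ some component has
\[
\Gamma(F_x^j)\le\frac{c_0}{2t\alpha d^2}+O\Bigl(\frac{\ln d}{d^3}\Bigr)=\frac{c\ln2}{td^2}+O\Bigl(\frac{\ln d}{d^3}\Bigr).
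\]
The implied constant does not depend on $K_t$ once $d$ is large. For a suitable $K_t$ this component satisfies \eqref{cond}, and the QBF is true.
\end{proof}

\section{Nearly satisfying assignments}\label{sec:near}

In this section we prove Proposition~\ref{near}. Let $F$ and $W$ be as in its statement, and let $T=T(F)$. By Lemma~\ref{pool}(c), at most $n$ clauses meet $W$.

We group the clauses of $F\setminus W$ into \emph{constraints}. If a clause avoids $W$ and has exactly one slot in $T$, that slot is its \emph{center}. For $v\in T$, the clauses whose center is occupied by $v$ form one constraint, the \emph{star} of $v$. A star may be empty, and it has at most $\Delta$ clauses. Every other clause is \emph{ordinary} and is a constraint by itself. The slots of $F\setminus W$ other than centers are \emph{free}. We write $\cA$ for the set of constraints, so $|\cA|\le2^dn$.

Let $D'_\ell$ be the number of star clauses with center literal $\ell$, and let $\lambda'_\ell=2^{1-d}D'_\ell$. Then
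\begin{equation}\label{prime}
\sum_\ell|\lambda_\ell-\lambda'_\ell|\le2^{1-d}n .
\end{equation}

\subsection{The weights}

We give each constraint a nonnegative weight. The weight of a star has two \emph{branches} $w^+$ and $w^-$, one for each value of its center variable. A branch is a function of the values in the free slots, which we regard as separate $\pm1$ arguments. For an ordinary clause both branches are the same.

We write such a function as a multilinear polynomial with coefficients $\hat f(I)$. Its \emph{mean} is the constant term. For $m\in[-1,1]^n$, the value $f(m)$ is obtained by putting $m_{y(s)}$ in slot $s$. For $q\in[-1,1]^n$ define
\[
\langle f,f'\rangle_q=\sum_I\hat f(I)\hat f'(I)\prod_{s\in I}q_{y(s)},\qquad
\|f\|_q^2=\sum_I\hat f(I)^2\prod_{s\in I}|q_{y(s)}|.
\]
Then $\langle f,f'\rangle_q\le\|f\|_q\|f'\|_q$, and $\|f\|_q^2$ is at most the mean of $f^2$. For a clause $C$, put
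\[
u_C(q)=\prod_{s\text{ free in }C}\frac{1+|q_{y(s)}|}2 .
\]

Consider a clause with $r$ free slots, where $d-2\le r\le d$. Let $\xi_s=1$ if the literal in slot $s$ is false, and $\xi_s=-1$ otherwise. The indicator that all free literals are false is
\[
U=\prod_s\frac{1+\xi_s}2=p+L+H .
\]
Here $p=2^{-r}$, $L$ collects the terms of degree one and two, and $H$ collects those of higher degree. Let $\omega=L(1,\dots,1)$. Then $|L|\le\omega=O(d^22^{-d})$ and $LU=\omega U$. With $\beta_0=1/(1-\omega)$, define
\begin{equation}\label{wC}
w_C=\frac{(1-U)(1+\beta_0L)}{1-\beta_0p}=1-\frac{H}{1-\omega-p}.
\end{equation}
This is the weight of an ordinary clause.

Next consider the star of $v$, and the branch in which the literal $\ell\in\{v,\neg v\}$ is true. Each clause whose center literal is false receives the factor \eqref{wC}. The $D=D'_\ell$ clauses with center literal $\ell$ jointly receive the factor
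\begin{equation}\label{wstar}
w^*=(1+\kappa)\Bigl(1-\frac12\prod_C(1-U_C)\Bigr)\prod_C\phi_C
=(1+\kappa)\prod_C\phi_C-\kappa\prod_C\psi_C ,
\end{equation}
where, for a parameter $\beta\in[0,2]$,
\[
\phi=1-\beta L,\qquad b=1-p(1-\beta\omega),\qquad\psi=\frac{(1-U)\phi}b,\qquad\kappa=\frac{b^D}{2-b^D}\in(0,1].
\]
The functions $\phi$ and $\psi$ have mean one. The factor $\frac12$ in \eqref{wstar} halves the weight when no clause of the star needs $\ell$, so that an unconstrained center is not counted twice. A direct calculation gives
\[
(1+\kappa)\phi-\kappa\psi=1+\Bigl(\frac\kappa b(1+\beta-\beta\omega)-(1+\kappa)\beta\Bigr)L+\frac\kappa b(1-\beta\omega)H .
\]
The coefficient of $L$ is continuous in $\beta$, positive at $\beta=0$ and negative at $\beta=2$. We fix $\beta$, depending on $D$, so that it vanishes. Thus
\begin{equation}\label{cancel}
(1+\kappa)\phi-\kappa\psi=1+O(1)\,H .
\end{equation}
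Every branch now has mean one and no linear terms. It is nonnegative, and it vanishes when a clause of its constraint is violated.

\begin{lemma}\label{weights}
The weights have the following properties.
\begin{enumerate}
\item[(i)] An ordinary clause satisfies $\ln\|w_C\|_q^2\le(1+O(d^22^{-d}))\,p\,u_C(q)$. Each branch of a star satisfies $\ln\|w^\pm\|_q^2\le O(2^{-d})\sum_Cu_C(q)$.
\item[(ii)] For the star of $v$ there are $\theta_\pm>0$ with $\theta_+\theta_-=1$, depending only on $(D'_v,D'_{\neg v})$, such that the mean of $\frac14(\theta_+w^++\theta_-w^-)^2$ is at most $\exp(\chi_v+O(d^42^{-d}))$, where
\[
\chi_v=-\ln2+\frac12\sum_{\ell\in\{v,\neg v\}}\bigl(\lambda'_\ell+g(\lambda'_\ell)\bigr)\ge0 .
\]
\item[(iii)] If $m\in[-1,1]^n$ and $\|m\|_2^2\le d^{-110}n$, then
\[
\sum_{a\in\cA}\ln\max\{1,w_a^+(m),w_a^-(m)\}\le\tfrac14\|m\|_2^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|U\|_q^2=p\,u_C(q)$, so the first claim follows from \eqref{wC}. The nonconstant coefficients of $w_C$, $\phi$ and $\psi$ are $O(p)$, so their squared norms are at most $1+O(p)u_C(q)$. The norm is multiplicative over disjoint sets of slots. Hence both products on the right of \eqref{wstar} have squared norm at most $e^z$, where $z=O(2^{-d})\sum_Cu_C(q)$. The triangle inequality gives $\|w^*\|_q^2\le1+9(e^z-1)\le e^{9z}$.

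(ii) In this part $\E$ denotes the mean. Let $X_+$ be the product of $1-U_C$ over the clauses with center literal $v$, and let $X_-$ be the product for $\neg v$. Write $\lambda'_\pm$ accordingly. Put $f_\pm=X_\mp(1-X_\pm/2)$, so that $f_++f_-\le1$. Then $w^\pm=f_\pm\Xi_\pm/z_\pm$, where $\Xi_\pm$ is a product of one factor $1+\beta'L$ with $|\beta'|\le2$ per clause, and $z_\pm=\E f_\pm\Xi_\pm$.

For $j\in\{1,2\}$ we have
\[
\E(1+\beta'L)^j=1+O(d^24^{-d}),\qquad\E(1-U)(1+\beta'L)^j=1-p+O(d^24^{-d}).
\]
The star has at most $\Delta$ clauses, so
\[
\E f_\pm\Xi_\pm^j=\exp\bigl(-\lambda'_\mp-g(\lambda'_\pm)+O(d^42^{-d})\bigr).
\]
Take $\theta_\pm=(z_\pm/z_\mp)^{1/4}$. By the Cauchy--Schwarz inequality and $f_++f_-\le1$,
\[
\tfrac14\E(\theta_+w^++\theta_-w^-)^2\le\frac14\sum_\pm\frac{\theta_\pm^2\,\E f_\pm\Xi_\pm^2}{z_\pm^2}=\frac{1+O(d^42^{-d})}{2\sqrt{z_+z_-}},
\]
as required. Finally, $\chi_v\ge0$ because $\lambda+g(\lambda)\ge\ln2$.

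(iii) Let $S=\{v:|m_v|>d^{-5}\}$, so $|S|\le d^{10}\|m\|_2^2\le d^{-100}n$. Call a clause \emph{light} if at most two of its free slots lie in $S$, and \emph{heavy} otherwise. Let $Q_C$ be the sum of $m_{y(s)}^2$ over its free slots. In a light clause, $\prod_s(1+|m_{y(s)}|)=O(1)$ and every triple of slots includes one outside $S$. Therefore
\begin{equation}\label{light}
|H(m)|=O(d^{-3}2^{-d})Q_C,\qquad L(m)^2+H(m)^2=O(d^34^{-d})Q_C .
\end{equation}
We claim that for every branch $w$,
\begin{equation}\label{branch}
\ln w(m)\le\sum_{C\text{ light}}O(d^{-3}2^{-d})Q_C+\sum_{C\text{ heavy}}O\bigl(d^22^{-d}+u_C(m)\bigr),
\end{equation}
with sums over the clauses of its constraint. For the factors \eqref{wC} this follows from \eqref{light} and $-H\le p+\omega$.

For $w^*$, evaluate all functions at $m$. Put $s_C=-\ln(b\psi_C/\phi_C)\in[0,\infty]$ and $s_0=-D\ln b$. Then
\[
\ln w^*=\sum_C\ln\phi_C+g(s_0)-g\Bigl(\sum_Cs_C\Bigr),\qquad g'(s_0)=-\kappa .
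\]
Dropping the heavy clauses from the last sum changes $g$ by at most $\min\{\ln2,\sum_{\rm heavy}s_C\}$. This is at most $4\sum_{\rm heavy}u_C(m)$, because $1-e^{-s_C}=(1-\beta\omega)U_C/\phi_C\le2u_C(m)$. Bounding $g$ from below by its tangent at $s_0$, and using $\ln b\le0$, we get
\[
\ln w^*\le\sum_{\rm light}\bigl((1+\kappa)\ln\phi_C-\kappa\ln\psi_C\bigr)+\sum_{\rm heavy}\bigl(\ln\phi_C+4u_C(m)\bigr).
\]
A light term is at most $(1+\kappa)\phi_C-\kappa\psi_C-1+(\psi_C-1)^2$. So \eqref{cancel} and \eqref{light} prove \eqref{branch}.

We now sum \eqref{branch} over all constraints. The variables in free slots have degree at most $\Delta$, so the light clauses contribute $O(1/d)\|m\|_2^2$. For the heavy clauses we use Lemma~\ref{pool}(b). The terms $d^22^{-d}$ add up to $O(d^{-28})|S|$. A clause with exactly $j$ free slots in $S$ has $u_C(m)=O(2^{j-d})$, so the clauses with $3\le j\le d/2$ contribute
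\[
O(1)\sum_{3\le j\le d/2}2^{j-d}(1+2^dd^{-10j})|S|=O(d^{-30})|S|.
\]
At most $|S|$ clauses have $j>d/2$. Let $S'=\{v:|m_v|>1/2\}$. Those with fewer than $d/2$ slots in $S'$ have $u_C(m)\le(3/4)^{d/2-2}$. The others number at most $7|S'|/d\le28\|m\|_2^2/d$. The total is $O(1/d)\|m\|_2^2$.
\end{proof}

We now replace every branch $w$ by $(1-\zeta)w+\zeta$, where $\zeta>0$ is a small constant to be chosen last. This scales $w-1$ by $1-\zeta$, so it preserves (i), (iii), the mean, and the absence of linear terms. For given $d$ there are finitely many possible branches, so (ii) also persists when $\zeta$ is small enough. All weights now lie in $[\zeta,M_0]$, where $M_0\ge2$ depends only on $d$. Below, $M$ denotes constants that depend only on $d$ and $\zeta$.

\subsection{The second moment}

Let $w_a(\sigma)$ be the weight of the constraint $a$ under $\sigma$. For $G\subseteq\cA$ and a nonempty set $B\subseteq\{\pm1\}^n$, put
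\[
\Pi_G(\sigma)=\prod_{a\in G}w_a(\sigma),\qquad Z_G(B)=2^{-n}\sum_{\sigma\in B}\Pi_G(\sigma).
\]
Let $\mu_{G,B}$ be the probability measure on $B$ proportional to $\Pi_G$.

The constraints were defined by looking at the pool. To regain independence we use a union bound. A \emph{scheme} specifies a selection, a set $T$, and which clauses are kept, which slots are deleted and which slots are centers. There are at most $e^{K_0n}$ schemes, where $K_0=K_0(d)$.

For a fixed scheme, condition on all signs and on the variables in the center slots. We discard the scheme unless these variables lie in $T$ and each occurs in at most $\Delta$ centers. The constraints and their weights are then determined, while the variables in the free slots are independent and uniform. Probabilities in the rest of this section refer to this conditional space. An event that fails with probability at most $e^{-Kn}$, where $K=K_0+1$, holds whp for all schemes at once, and in particular for the scheme that comes from $F$ and $W$.

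For a partition $\cP$ of $Y$, let $B_\cP$ be the set of $\sigma$ whose sum over each cell has absolute value at most $1$. Let $\cF_\cP$ be the $\sigma$-field that records the cell of $y(s)$ for every free slot $s$. Put $\gamma=d^{-223}$ and
\[
\Psi_G(\cP)=4^{-n}\sum_{\substack{\sigma,\tau\in B_\cP\\ \sigma\cdot\tau\ge d^{-111}n}}\Pi_G(\sigma)\Pi_G(\tau).
\]

Split $\cA$, in a fixed order, into $h$ \emph{batches} of at most $\gamma n/(10\ln M_0)$ constraints each, where $h$ depends only on $d$. Let $G_i$ be the union of the first $i$ batches. Let $\cP_0$ be the partition that has $Y\setminus T$ as one cell and splits $T$ according to $(D'_v,D'_{\neg v})$ and the batch of the star of $v$. Its number of cells is bounded in terms of $d$.

\begin{lemma}\label{second}
Suppose that the pool satisfies Lemma~\ref{pool}(b)--(d) and that the scheme comes from $F$ and $W$ as above. If $\cP$ refines $\cP_0$ and has a bounded number of cells, then for large $n$ and every $i$,
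\[
\E[\Psi_{G_i}(\cP)\mid\cF_\cP]\le e^{-\gamma n}.
\]
\end{lemma}

\begin{proof}
For $\sigma,\tau\in B_\cP$, let $q_v$ be the average of $\sigma_u\tau_u$ over the cell of $v$. There are polynomially many such vectors $q$, so it suffices to bound the contribution of each by $e^{-2\gamma n+o(n)}$.

Given $\cF_\cP$, the free slots are independent and uniform in their cells. For a slot in a cell of size $n'$, the law of $(\sigma_{y(s)},\tau_{y(s)})$ is within $O(1/n')$ of the law with means zero and correlation $q_{y(s)}$. Such a cell contains at most $\Delta n'$ free slots, and the weights are bounded above and below. Hence
\begin{equation}\label{annealed}
\E[\Pi_{G_i}(\sigma)\Pi_{G_i}(\tau)\mid\cF_\cP]=e^{o(n)}\prod_{a\in G_i}\langle w_a^{\sigma_v},w_a^{\tau_v}\rangle_q ,
\end{equation}
where $v$ is the center variable of $a$ if $a$ is a star.

Put $\pi_v=(1-|q_v|)/2$, and let $\operatorname{ent}$ be the binary entropy in nats. A uniform pair has the overlaps prescribed by $q$ on a union $Y'$ of cells with probability at most
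\begin{equation}\label{entropy}
\exp\sum_{v\in Y'}(\operatorname{ent}(\pi_v)-\ln2)\le\exp\Bigl(-\frac12\sum_{v\in Y'}q_v^2\Bigr).
\end{equation}
Let $V$ be an auxiliary random set that contains each $v$ independently with probability $\pi_v$. Its size is $\sum\pi_v+o(n)$ whp.

\emph{Case 1: $\sum\pi_v\ge d^{-1/2}n$.} At most two slots of a clause are not free, so $u_C(q)\le4\Pr(C\text{ avoids }V)$. By Lemma~\ref{pool}(d) and Lemma~\ref{weights}(i), the product in \eqref{annealed} is at most $\exp(O(e^{-\sqrt d/2})n)$. Since $\sum q_v\ge d^{-111}n$, the bound \eqref{entropy} for $Y'=Y$ is at most $\exp(-d^{-222}n/2)$. This gives the required estimate.

\emph{Case 2: $\sum\pi_v<d^{-1/2}n$.} Let $A_{\rm o}$ and $A_{\rm s}$ be the numbers of ordinary clauses and of star clauses. For a clause that avoids $T\cup W$, we have $u_C(q)\le\Pr(C\text{ avoids }V\setminus T)$. For the other ordinary clauses we use $u_C(q)\le1$. Apply \eqref{expand} to $V\setminus T$, and recall that at most $n$ clauses meet $W$. By Lemma~\ref{weights}(i), the ordinary clauses contribute to the logarithm of \eqref{annealed} at most
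\[
2^{-d}A_{\rm o}-10\ln d\sum_{v\notin T}\pi_v+O(d^22^{-d})n .
\]
The bound for each clause is nonnegative, so it does no harm to include the clauses outside $G_i$.

Multiply the factor of each star in $G_i$ by $\theta_{\sigma_v}\theta_{\tau_v}$. The assignments are balanced on cells, $\cP$ refines $\cP_0$, and $\theta_+\theta_-=1$. So this changes the product by a bounded factor only. With $q$ held fixed in \eqref{annealed}, extend the sum over the restrictions of $\sigma,\tau$ to $T$ to all $4^{|T|}$ possibilities. The normalized sum factors over $v\in T$. For a star in $G_i$ the factor is $\langle f,f\rangle_q$ with $f=\frac12(\theta_+w^++\theta_-w^-)$, and for any other star it is $1$. By Lemma~\ref{weights}(ii) and \eqref{prime}, the stars contribute at most
\[
\sum_{v\in T}\chi_v+O(d^42^{-d})n\le-|T|\ln2+2^{-d}A_{\rm s}+n\Gamma(F)+O(d^42^{-d})n .
\]
Finally use \eqref{entropy} with $Y'=Y\setminus T$, and the inequality
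\[
\operatorname{ent}(\pi)-10\pi\ln d\le\ln(1+d^{-10}).
\]
The total exponent is at most $(\alpha+\Gamma(F)-\ln2+O(d^{-10}))n$. By \eqref{cond}, this is below $-2\gamma n$.
\end{proof}

\subsection{Estimates that hold for all schemes}

The actual value of $\Psi_G(\cP)$ may be much larger than its conditional expectation, since a selection can favor particular assignments. The next lemma removes them by refining the partition. Let $\Psi(\cP)=\sum_{i=0}^h\Psi_{G_i}(\cP)$.

\begin{lemma}\label{refine}
There is $r=r(d)$ such that, with probability at least $1-e^{-Kn}$, some refinement $\cP$ of $\cP_0$ with at most $4^r|\cP_0|$ cells satisfies
\[
\Psi(\cP)\le e^{\gamma n/5}\,\E[\Psi(\cP)\mid\cF_\cP].
\]
\end{lemma}

\begin{proof}
For a pair $z=(\sigma,\tau)$, let $\varrho(z,\cP)$ be its contribution to $\Psi(\cP)$, divided by $\E[\Psi(\cP)\mid\cF_\cP]$. Let $\cP\vee z$ be the refinement of $\cP$ by the values $(\sigma_v,\tau_v)$. Then $\varrho(z,\cP)$ is $\cF_{\cP\vee z}$-measurable. Define
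\[
S_0(\cP)=1,\qquad S_{j+1}(\cP)=\sum_z\varrho(z,\cP)\,S_j(\cP\vee z).
\]
By induction and the tower property, $\E[S_j(\cP)\mid\cF_\cP]=1$. If no refinement is as required, then $S_r(\cP_0)>e^{r\gamma n/5}$. Take $r\ge5K/\gamma$ and apply Markov's inequality.
\end{proof}

Call a probability measure $\mu$ on $\{\pm1\}^n$ \emph{$\eta$-pure} if $\sum_{u,v}\Cov_\mu(\sigma_u,\sigma_v)^2\le\eta^2n^2$. Its covariance matrix then has operator norm at most $\eta n$. Consequently, for every function $f$ with $|f|\le1$,
\begin{equation}\label{cov}
\sum_v\Cov_\mu(f,\sigma_v)^2\le\eta n .
\end{equation}
We need the pinning lemma \cite{Mon,RT} in the following form.

\begin{lemma}\label{pin}
For every $\mu$ and $\eta>0$ there is a set $S$ of at most $\eta^{-3}$ variables such that, with $\mu$-probability at least $1-\eta$, conditioning on the values in $S$ gives an $\eta$-pure measure.
\end{lemma}

\begin{proof}
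Conditioning on $\sigma_v$ lowers the expected variance of $\sigma_u$ by at least $\Cov(\sigma_u,\sigma_v)^2$. Condition on uniformly random variables one at a time. The average variance starts at most at $1$ and stays nonnegative. So after at most $\eta^{-3}$ steps the expectation of $n^{-2}\sum_{u,v}\Cov(\sigma_u,\sigma_v)^2$ is at most $\eta^3$. Fix a suitable $S$ and apply Markov's inequality.
\end{proof}

For pure measures, the next two lemmas compare the weights with their values at the mean vector. Write $\bar w_a(m)=\max_\pm w_a^\pm(m)$.

\begin{lemma}\label{upper}
For every $\eps>0$ there is $\eta>0$ such that, with probability at least $1-e^{-Kn}$, the following holds for all $G$ and $B$. If $\mu_{G,B}$ is $\eta$-pure with mean vector $m$, then
\[
\ln Z_G(B)\le-\tfrac12\|m\|_2^2+\sum_{a\in G}\ln\bar w_a(m)+\eps n .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the reciprocal of a large integer, and let $N$ be an integer chosen below. Fix $G$ and a vector $\tilde m\in(\nu\mathbb Z\cap[-1,1])^n$. Call a tuple $(\sigma^1,\dots,\sigma^N)$ of assignments \emph{regular} if
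\begin{align*}
&\sigma^l\cdot\tilde m\ge\|\tilde m\|_2^2-2\nu n&&\text{for all }l,\\
&\E\prod_{l=1}^N\frac{w_a(\sigma^l)}{\bar w_a(\tilde m)}\le2e^{M_1\nu N}&&\text{for all }a\in G.
\end{align*}
The expectation is over the free slots of $a$, and $M_1$ is a Lipschitz constant, in the maximum norm, for the logarithms of all branches. Regularity does not depend on the outcome of the free slots.

By the Chernoff bound, the first condition holds for at most a fraction $\exp(-N(\|\tilde m\|_2^2/2-2\nu n))$ of all tuples. Different constraints have independent slots. So by Markov's inequality and a union bound, with probability at least $1-e^{-Kn}$, for all $G$ and $\tilde m$,
\begin{equation}\label{tuples}
2^{-nN}\sum_{\rm regular}\prod_l\Pi_G(\sigma^l)\le
\exp\Bigl(K'n+N\Bigl(-\tfrac12\|\tilde m\|_2^2+\sum_{a\in G}\ln\bar w_a(\tilde m)+M\nu n\Bigr)\Bigr).
\end{equation}
Here $K'$ depends on $d$ and $\nu$, but not on $N$. Take $N\ge K'/\nu$.

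Now let $\mu=\mu_{G,B}$ be $\eta$-pure, and choose $\tilde m$ with $\|m-\tilde m\|_\infty\le\nu$. Draw $\sigma^1,\dots,\sigma^N$ independently from $\mu$. For a level set $V$ of $\tilde m$ and $I\subseteq\{1,\dots,N\}$, the quantity $\frac1n\sum_{v\in V}\prod_{l\in I}\sigma_v^l$ has mean $\frac1n\sum_{v\in V}m_v^{|I|}$. Its variance is at most $Nn^{-2}\sum_{u,v}|\Cov(\sigma_u,\sigma_v)|\le N\eta$.

Thus, for small $\eta$, with probability at least $1/2$ the empirical law of $(\tilde m_v,\sigma_v^1,\dots,\sigma_v^N)$ is as close as we wish to the following law: choose $v$ uniformly, and take $\tilde m_v$ together with $N$ independent signs of mean $m_v$. Under this law, each $\sigma^l\cdot\tilde m$ is replaced by $m\cdot\tilde m\ge\|\tilde m\|_2^2-\nu n$. For any sequence of branches, the expectation in the second condition is replaced by $\E\prod_l(w_a^\pm(m)/\bar w_a(\tilde m))\le e^{M_1\nu N}$. Both quantities are uniformly continuous in the law.

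So, for $\eta$ small in terms of $d,\zeta,\nu,N$, the tuple is regular with probability at least $1/2$. The left side of \eqref{tuples} is then at least $\frac12Z_G(B)^N$. Taking $N$th roots and replacing $\tilde m$ by $m$ gives the claim with error $M\nu n$. Choose $\nu\le\eps/M$.
\end{proof}

\begin{lemma}\label{lower}
For every $\eps>0$ and integer $N_0$ there is $\eta>0$ such that, with probability at least $1-e^{-Kn}$, the following holds. Let $G\subseteq\cA$, let $\cP$ have at most $N_0$ cells, and let $B$ be a nonempty intersection of $B_\cP$ with a subcube. If $\mu=\mu_{G,B}$ is $\eta$-pure with mean vector $m$, then all but $\eps n$ constraints $a\notin G$ satisfy
\[
\mu(w_a)\ge\min_\pm w_a^\pm(m)-\eps .
\]
\end{lemma}

\begin{proof}
Fix $G$ and $B$ and expose the slots of $G$, which determines $\mu$. Suppose that $\mu$ is $\eta$-pure. The weight of $a\notin G$ is a bounded linear combination of terms $f(\sigma_v)\prod_{s\in I}\sigma_{y(s)}$, where $v$ is its center variable, if any. Apply \eqref{cov} to one free slot at a time. This gives
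\[
\E\Bigl|\mu(w_a)-\sum_\pm\mu(\sigma_v=\pm1)\,w_a^\pm(m)\Bigr|\le M\sqrt\eta ,
\]
where the sum is just $w_a(m)$ for an ordinary clause. So the constraints outside $G$ fail the asserted inequality independently, each with probability at most $M\sqrt\eta/\eps$. More than $\eps n$ of them fail with probability at most $2^{|\cA|}(M\sqrt\eta/\eps)^{\eps n}$. For small $\eta$, this permits a union bound over the at most $2^{|\cA|}(3N_0)^n$ choices of $G$ and $B$.
\end{proof}

\subsection{Adding the constraints}

\begin{proof}[Proof of Proposition \ref{near}]
Take $\cP$ from Lemma~\ref{refine}. By Lemma~\ref{second} and the choice of the batch size,
\begin{equation}\label{far}
\Psi_G(\cP)\le e^{-\gamma n/2}\qquad\text{whenever }G_{i-1}\subseteq G\subseteq G_i .
\end{equation}
Define the deficit $f(G)=\max\{0,-\frac1n\ln Z_G(B_\cP)\}$. Note that $f(\emptyset)=o(1)$.

Let $\eps'\in(0,\zeta/2)$ be a constant. Take $\eta\le\eps'$ small enough for Lemmas \ref{upper} and \ref{lower} with error $\eps'$ and $N_0=4^r|\cP_0|$. We claim that if $G_{i-1}\subseteq G\subsetneq G_i$ and $f(G)\le\gamma/10$, then some $a\in G_i\setminus G$ satisfies
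\begin{equation}\label{step}
f(G\cup\{a\})\le f(G)+\frac{M\,(f(G)+\eps')}{|G_i\setminus G|},
\end{equation}
where $M$ does not depend on $\eps'$.

Apply Lemma~\ref{pin} to $\mu=\mu_{G,B_\cP}$. The values in $S$ split $B_\cP$ into pieces. Call a piece $B$ \emph{good} if $\mu(B)\ge\eta2^{-|S|}$ and $\mu_{G,B}$ is $\eta$-pure. The other pieces have total measure at most $2\eta$.

Let $B$ be good, and let $m$ be the mean of $\mu_{G,B}$. Then $\ln Z_G(B)\ge-nf(G)-o(n)$. By \eqref{far}, two independent samples from $\mu_{G,B}$ have $\sigma\cdot\tau<d^{-111}n$ with probability $1-o(1)$. The expectation of $\sigma\cdot\tau$ is $\|m\|_2^2$, so $\|m\|_2^2\le d^{-110}n$. Lemma~\ref{upper} and Lemma~\ref{weights}(iii) now give the sharper bound
\[
\|m\|_2^2\le4nf(G)+5\eps'n .
\]
Every branch has mean one, has no linear terms, and is at least $\zeta$. Hence $\ln w_a^\pm(m)\ge-M\sum_sm_{y(s)}^2$, with the sum over the free slots of $a$. By Lemma~\ref{lower} and the degree bound,
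\[
\sum_{a\in G_i\setminus G}-\ln\mu_{G,B}(w_a)\le M\|m\|_2^2+M\eps'n\le Mn\,(f(G)+\eps').
\]
For any other piece, this sum is at most $|\cA|\ln(1/\zeta)$. Averaging over the pieces and using Jensen's inequality, we get
\[
\sum_{a\in G_i\setminus G}-\ln\mu(w_a)\le Mn\,(f(G)+\eps').
\]
Since $\mu(w_a)=Z_{G\cup\{a\}}(B_\cP)/Z_G(B_\cP)$, the claim follows.

We now fix $\eps'$. Starting from $\eps_h=\gamma/10$, define downwards
\[
\nu_i=\frac{\eps_i}{2\ln(1/\zeta)},\qquad\eps_{i-1}=\frac{\eps_i}4\,e^{-M2^d/\nu_i},
\]
where $M$ is the constant in \eqref{step}. Take $\eps'\le\eps_0$. We show by induction that $f(G_i)\le\eps_i$. Given $f(G_{i-1})\le\eps_{i-1}$, add constraints of the $i$th batch according to \eqref{step} until at most $\nu_in$ remain. Each step multiplies $f+\eps'$ by at most $1+M/(\nu_in)$, so $f$ stays below $\eps_i/2$. The remaining constraints have weights at least $\zeta$ and increase $f$ by at most $\eps_i/2$.

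Thus $Z_\cA(B_\cP)\ge e^{-n}$, and some $\sigma$ has $\Pi_\cA(\sigma)\ge e^{-n}$. A constraint with a violated clause has weight $\zeta$. So $\sigma$ violates at most
\[
\Delta\,\frac{1+2^d\ln M_0}{\ln(1/\zeta)}\,n
\]
clauses. As $M_0$ does not depend on $\zeta$, this is at most $\eps n$ when $\zeta$ is small enough.
\end{proof}

\section{From nearly satisfying to satisfying assignments}\label{sec:exact}

We now prove Proposition~\ref{exact}. The idea is that an unsatisfiable selection can be made far from satisfiable by shortening a few of its clauses and adding a few random ones.

\begin{proof}[Proof of Proposition \ref{exact}]
Choose $\eta=\eta(d)\in(0,1)$ so that $4^A\eta^{\delta n/6}\le e^{-n}$. For a set $\Omega$ of assignments and a clause $R$, let $\Omega\cap R$ be the set of its members that satisfy $R$. With $R$ a random $3$-clause made of independent uniform literals, define
\[
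\cR_0=\{\emptyset\},\qquad\cR_{j+1}=\{\Omega:\Pr(\Omega\cap R\in\cR_j)\ge\eta\}.
\]
By induction each $\cR_j$ is closed under taking subsets. It follows that $\cR_j\subseteq\cR_{j+1}$.

Write $F=C_1\wedge\dots\wedge C_A$. The \emph{head} of a clause consists of its first three literals, and its \emph{tail} of its last three. For $J\subseteq\{1,\dots,A\}$, let $F^J$ be $F$ with the clauses indexed by $J$ replaced by their heads. Let $\Sol(F^J-B)$ be the set of solutions after the clauses indexed by $B$ are deleted. For $J\subseteq\{i+1,\dots,A\}$, say that $(i,J)$ is \emph{blocked} if
\[
\Sol(F^J-B)\in\cR_{|B|}\qquad\text{for every }B\subseteq\{i+1,\dots,A\}\setminus J .
\]
If $F$ is unsatisfiable, then $(A,\emptyset)$ is blocked. If $(i,J)$ is blocked, so is $(i-1,J\cup\{i\})$, because shortening a clause only removes solutions. We therefore let $i$ decrease from $A$ to $1$, adding $i$ to $J$ exactly when $(i-1,J)$ is not blocked. The procedure ends with a blocked pair $(0,J)$.

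We first show that $J$ is small. When $i$ is added to the current set $J'$, there is $B\subseteq\{i+1,\dots,A\}\setminus J'$ such that
\[
\Omega=\Sol\bigl(F^{J'}-(B\cup\{i\})\bigr)\notin\cR_{|B|+1}.
\]
Take the first such $B$ in a fixed order. Both $B$ and $\Omega$ are determined by $i$, $J'$, and the clauses of $F^{J'}$ other than the $i$th. Since $(i,J')$ is blocked, $\Omega\cap C_i\in\cR_{|B|}$. Hence the tail $R$ of $C_i$ also satisfies $\Omega\cap R\in\cR_{|B|}$. By the definition of $\cR_{|B|+1}$, less than a fraction $\eta$ of all $3$-clauses have this property.

Fix $x$ and a candidate $J$ for the final set. Expose all of $F_x$ except the tails indexed by $J$, and then expose these tails in increasing order. When the tail of $C_i$ is exposed, the corresponding $B$ and $\Omega$ are already determined, as $J'=J\cap\{i+1,\dots,A\}$. So the probability that $F_x$ is unsatisfiable and the procedure returns $J$ is at most $\eta^{|J|}$. There are $4^A$ pairs $(x,J)$. Thus whp $|J|\le\delta n/6$ for every unsatisfiable selection.

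Fix such a selection $F$, and draw $N=\lfloor\delta n/6\rfloor$ fresh random $3$-clauses $R_1,\dots,R_N$. Intersecting a nonempty set with a fresh clause never raises the least $j$ for which it lies in $\cR_j$, and lowers it with probability at least $\eta$. So for $j\le\eta N/2$, a set in $\cR_j$ contains a solution of $R_1\wedge\dots\wedge R_N$ with probability at most $e^{-\eta N/8}$.

Choose $\eps=\eps(d)>0$ so small that $\eps n\le\eta N/2$ and at most $e^{\eta N/16}$ sets $B$ have $|B|\le\eps n$. With probability $1-o(1)$ over the fresh clauses,
\begin{equation}\label{dead}
(F^J-B)\wedge R_1\wedge\dots\wedge R_N\text{ is unsatisfiable whenever }B\cap J=\emptyset,\ |B|\le\eps n .
\end{equation}
Moreover, whp the pool is such that the property in Lemma~\ref{pool}(a) holds with conditional probability at least $1/2$ over the fresh clauses. Fix $R_1,\dots,R_N$ with both properties. Let $W_0$ be the set of variables in these clauses and in the heads indexed by $J$. Then $|W_0|\le\delta n$.

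Let $W\supseteq W_0$ with $|W|\le2\delta n$. Consider those clauses of $F^J\wedge R_1\wedge\dots\wedge R_N$ that have three or more slots in $W$. By Lemma~\ref{pool}(a), any $j$ of them together contain at least $j$ variables of $W$. Hall's theorem gives each of them its own variable in $W$, so some assignment to $W$ satisfies them all. These clauses include every $R_i$ and every head indexed by $J$.

Suppose that some assignment violates only a set $B$ of at most $\eps n$ clauses of $F\setminus W$. Then $B\cap J=\emptyset$. Combining its values outside $W$ with the above assignment to $W$ contradicts \eqref{dead}.
\end{proof}

\section{Conclusions}

For a fixed number $t$ of components and large $k$, we located the phase transition of the controlled model up to a relative error $O(\ln k/k^3)$. The universal player gains by keeping a small set of existential variables at low degree. With several components this gain has to be shared, which explains the factor $1/t$. The translation in \cite{ART} produces a disjunctive logic program that has an answer set exactly when the QBF is false, so the same bounds hold for the corresponding random programs.

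We made no attempt to optimize $k_t$, and the argument needs it to be very large. It says nothing about the value $k=4$ used in the experiments of \cite{ART}. Good bounds for small $k$ remain to be found. The question raised in \cite{ART} of whether $\mu_l(k,1)=\mu_u(k,1)$ for each fixed $k$ is also not settled by our results.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{pool}}

Let $|V|=un>0$. A sum of independent indicators with mean at most $\mu$ is at least $z\ge\mu$ with probability at most $(e\mu/z)^z$. There are at most $(e/u)^{|V|}$ sets of size $|V|$.

In (a), the mean is at most $2^dd^3u^3n$. The union bound for sets of a given size is therefore $(e^22^dd^3u)^{|V|}\le u^{|V|/2}$.

In (b), the mean is at most $\mu=2^d(du)^jn$. With $z=(3/j+2^dd^{-10j})|V|$ we have
\[
e\mu/z\le ed^{11j}u^{j-1}\le u^{7j/8-1}.
\]
Since $z\ge3|V|/j$, the probability for one set is at most $u^{13|V|/8}$. The union bound for a given size is at most $(e\sqrt u)^{|V|}$. In both (a) and (b), the sum over the allowed sizes is $o(1)$.

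In (c), each degree is binomial with mean at most $2d2^d$. By the Chernoff bound, the expected number of slots in question is at most $e^{-2^d}n$. Changing one slot changes this number by at most $2(\Delta+1)$, so it is within $o(n)$ of its mean whp.

In (d), a clause avoids $V$ with probability $(1-u)^d\le e^{-du}$. By Hoeffding's inequality, each of the two counts deviates from its mean by more than $d2^{d/2}n$ with probability at most $2e^{-d^2n}$. A union bound over the $2^n$ sets completes the proof. \qed

\end{document}
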